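# Gradient Imbalance Is Unavoidable Without a Second Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) weights the probability gradients of winning and losing responses unequally, and a growing family of methods tries to improve it by rebalancing them. We determine which such changes are compatible with learning the optimal policy. We allow any update computed from one labelled comparison, whether or not it comes from a loss. Suppose the policy has $d\ge3$ parameters and the optimum attracts the expected dynamics under every comparison distribution that identifies it. Then, at generic parameters, the update must be the DPO gradient, up to a scalar weight and a preconditioner shared by all comparisons. With $k$ auxiliary variables, a stable algorithm can depart from this form in only $O(k)$ directions, and $k$ directions are attainable. Rebalancing therefore requires $\Omega(d)$ auxiliary variables, the size of a reward model, even when the logit gradients at each prompt are orthonormal. So does preventing likelihood displacement.

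## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model and then optimizes a policy against it, usually with PPO (Ouyang et al., 2022). DPO removes the reward model and applies each preference label directly to the policy (Rafailov et al., 2023). It is simpler, but often performs worse under distribution shift (Xu et al., 2024).

Ma et al. (2025) attribute this gap to *gradient imbalance*. If the winner and loser have probabilities $p_w$ and $p_l$, DPO weights $\nabla p_w$ and $-\nabla p_l$ in the ratio $p_l/p_w$. They propose reweighted updates and ask for better ones that would be as robust as PPO. Such an update should have three properties:

1. **Rebalancing:** it changes the ratio $p_l/p_w$.
2. **Robustness to distribution shift:** given exact preference probabilities and a correct model, it converges to the optimal policy, at least locally, however the comparisons are sampled.
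3. **No second model:** its auxiliary state is much smaller than the policy.

We prove that these properties are incompatible. An argument about minimizers of losses would not suffice, since detached weights, gates and projections produce updates that minimize no loss. We therefore classify the updates themselves.

Our contributions are:

1. **Uniqueness of the DPO direction.** Every convergent rule without memory is a weighted, preconditioned DPO gradient (Theorem 1). The rule may inspect all probabilities and gradients of the example, and need not be smooth.
2. **The price of any other direction.** With $k$ auxiliary variables, departures from this form are confined to a subspace of dimension $8k$, apart from comparisons whose gradients lie in a subspace of dimension $7k$ (Theorem 2). Rebalancing needs $k\ge(d-3)/8$. Momentum and Adam do not help.
3. **Matching constructions.** Any bounded smooth departure within a $k$-dimensional subspace can be realized with $k$ variables (Theorem 3). Over all log-linear prompts, the least memory that permits exact balance is $d$.

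## 2 Related Works

We discuss work that modifies the DPO gradient, and then work that analyzes learning rules.

The gradient ratio was studied by Feng et al. (2024) and Ma et al. (2025). AdaDPO enforces balance with detached coefficients (Chen et al., 2026). Gate-DPO attenuates the rejected term (Mouiche & Bahi, 2026), GAW-PO reweights its tokens (Dutulescu et al., 2026), and LSC-DPO adds a scalar controller (Qu et al., 2026). One motivation is likelihood displacement, in which training lowers the winner's probability (Razin et al., 2025). These papers analyze particular updates.

Song et al. (2024) separate DPO from online RLHF through data coverage, and Huang et al. (2024) obtain coverage guarantees by changing the regularizer. Our obstruction remains when the data identify the optimum exactly.

The closest mathematical precedent is Sethares (1992), who showed that applying a fixed nonlinearity to the regressor can destabilize the LMS algorithm. Baird (1995) gave an analogous example for temporal-difference learning, and Sutton et al. (2009) restored stability with a second weight vector. Our results characterize all stable rules in the preference setting and show that a state of that order is necessary. Shoji et al. (2024) rewrite loss-decreasing dynamics as natural gradient descent. Their metric may depend on the task, whereas our preconditioner cannot. Saari and Simon (1978) asked the related question of what information a universally convergent price mechanism needs.

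## 3 Preliminaries

### 3.1 Formulation

A comparison $e=(x,y_1,y_2)$ belongs to a family $\mathcal E$. Its label is $o=1$ if $y_1$ wins and $o=0$ otherwise. A parameter $\theta\in\mathbb R^d$ predicts $o=1$ with probability $P_e(\theta)\in(0,1)$. We assume $P_e$ is $C^1$ and write $D_e=\nabla P_e$.

For DPO, put $p_i=\pi_\theta(y_i\mid x)$, $g_i=\nabla\log p_i$, and

$$P_e(\theta)=\sigma\Big(\beta\log\frac{p_1}{\pi_{\rm ref}(y_1\mid x)}-\beta\log\frac{p_2}{\pi_{\rm ref}(y_2\mid x)}\Big).$$

The DPO direction and the balanced direction are

$$\Delta_e=g_1-g_2,\qquad \Delta_e^{\rm bal}=\nabla p_1-\nabla p_2=p_1g_1-p_2g_2 .$$

Here $D_e$ is a positive multiple of $\Delta_e$. Theorems 1 and 2 hold for general $P_e$.

A **rule with memory $k$** has state $(\theta,m)\in\mathbb R^d\times\mathbb R^k$. On seeing $(e,o)$, it takes a small step along a locally Lipschitz vector field $U_e^o(\theta,m)\in\mathbb R^{d+k}$. The dependence on $e$ is arbitrary. If the rule is randomized, for example by sampling responses, $U_e^o$ denotes its expectation. Let

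$$Z_e=U_e^1-U_e^0,$$

and let $z_e\in\mathbb R^d$ be the $\theta$-component of $Z_e$. We call $z_e$ the **label direction**. It is the effect of the label on the policy update. Up to its learning rate, DPO has $U_e^o=(o-P_e)\Delta_e$ and $z_e=\Delta_e$.

A **problem** consists of finitely supported weights $\rho_e\ge0$ and a true parameter $\theta^*$. Training follows the expected update

$$(\dot\theta,\dot m)=F(\theta,m):=\sum_e\rho_e\big[P_e(\theta^*)\,U_e^1(\theta,m)+(1-P_e(\theta^*))\,U_e^0(\theta,m)\big].\tag{1}$$

Normalizing $\rho$ only rescales time. The rule is not told $\rho$ or $\theta^*$.

### 3.2 Assumptions

**Assumption 1 (Identifiability).** In every problem, the vectors $D_e(\theta^*)$ with $\rho_e>0$ span $\mathbb R^d$.

**Assumption 2 (Rich comparisons).** At every $\theta$, all $D_e(\theta)$ are nonzero, and every line through the origin contains one of them.

Assumption 1 limits the problems a rule must solve, so it strengthens our negative results. Assumption 2 says that the rule must handle gradients in any direction.

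Our main examples are log-linear prompts, where $\pi_\theta(y_i\mid x)\propto\pi_{\rm ref}(y_i\mid x)e^{\langle\theta,\phi_i\rangle}$ on a finite response set. Then $\Delta_e=\phi_1-\phi_2$, and $\pi_{\theta^*}$ is the RLHF optimum for the reward $\beta\langle\theta^*,\phi_i\rangle$. We use two families:

- $\mathcal E_{\rm all}$ contains all such comparisons with $\phi_1\ne\phi_2$ and a positive reference policy.
- $\mathcal E_\perp$ contains those with three responses and orthonormal features.

Both satisfy Assumption 2 when $d\ge3$. In $\mathcal E_\perp$, the equal-norm and orthogonality assumptions of Ma et al. hold exactly at every prompt.

## 4 Theory

All proofs are in Appendix B.

### 4.1 General Analysis

**Definition 1.** A rule with $k=0$ is **convergent** if, in every problem, $\theta^*$ is a locally asymptotically stable rest point of (1).

For a problem with exactly $d$ comparisons, stability forces $\det(z_e)\det(D_e)\ge0$. The following lemma shows how restrictive this is. It is an order-based relative of the fundamental theorem of projective geometry, and assumes no continuity.

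**Lemma 1.** *Let $(\xi_e,\zeta_e)_{e\in\mathcal E}$ be pairs of vectors in $\mathbb R^n$, and let $0\le q\le n-3$. Suppose:*

*(a) $\det(\xi_{e_1},\dots,\xi_{e_n})\det(\zeta_{e_1},\dots,\zeta_{e_n})\ge0$ for all $n$-tuples, with strict inequality for at least one.*

*(b) There is a subfamily $\mathcal E_0$ whose lines $\mathbb R\xi_e$ have dense union, and in which any $n$ members with independent $\xi$'s have $\zeta$'s of rank at least $n-q$.*

*Then there are an invertible matrix $A$ and subspaces $V',W'$ of dimension at most $q$ such that, whenever $\xi_e\notin V'$, we have $\zeta_e\in c_eA\xi_e+W'$ for some $c_e\ge0$.*

**Theorem 1 (Rules without memory).** *Let $d\ge3$. For every convergent rule, there is a dense $G_\delta$ set of parameters on which*

$$U_e^o(\theta)=c_e(\theta)\,\big(o-P_e(\theta)\big)\,A(\theta)D_e(\theta)\qquad\text{for all }e,o.\tag{2}$$

*Here $c_e\ge0$, and $A(\theta)$ is invertible, independent of $e$, and satisfies $A+A^\top\succeq0$. No $z_e$ vanishes on a nonempty open set.*

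*Conversely, a rule of the form (2) at every $\theta$, with $c_e>0$ and $A+A^\top\succ0$, is convergent.*

The condition $d\ge3$ is needed. For log-linear prompts in the plane, take $U_e^o=(o-P_e)z_e$, where $z_e$ cubes each coordinate of $\Delta_e$. The negative Jacobian has positive trace and, by Cauchy–Binet, positive determinant, so this rule is convergent.

We next allow running averages, controllers and auxiliary models.

**Definition 2.** A $C^1$ rule with memory $k$ is **sound** if:

- (S1) In every problem, exactly one $m=m(\rho,\theta^*)$ satisfies $F(\theta^*,m)=0$. It is jointly continuous in $\theta^*$ and the weights on any fixed finite set of comparisons.
- (S2) All eigenvalues of the Jacobian $J$ of $F$ at this rest point have negative real part.

Other rest points may exist, and global convergence is not required. The uniqueness and continuity in (S1) hold for running averages. They exclude storing arbitrarily many bits in the choice of rest state.

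**Proposition 1.** *On $\mathcal E_{\rm all}$, fitting a reward model by logistic regression while following its KL-regularized policy gradient is sound, with $k=d$.*

Fix $\theta^*$. Let $u_e(m)\in\mathbb R^{d+k}$ be the bracket in (1) at $(\theta^*,m)$, and let $K_e=\partial_mu_e$.

**Lemma 2.** *At the rest point of a sound rule, the square matrix*

$$T(\rho)=\Big[\ \sum_e\rho_eZ_eD_e^\top\ \Big|\ -\sum_e\rho_eK_e\ \Big]$$

*has positive determinant. Moreover, the vectors $u_e$, over all $e\in\mathcal E$, span a space of dimension at most $k$.*

The difficulty is that changing the data changes the memory, and hence every $Z_e$. We overcome it by finding $O(k)$ comparisons that hold the memory fixed while all the others vary.

**Theorem 2 (Rules with memory).** *Consider a sound rule with $d\ge7k+3$. To any problem one can add at most $k$ comparisons, with arbitrarily small weights, so that the following holds at its rest point. There are a matrix $A$ and subspaces $V,W\subseteq\mathbb R^d$, with $\dim V\le7k$ and $\dim W\le8k$, such that*

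$$z_e\in c_eAD_e+W,\qquad c_e\ge0,$$

*for every $e\in\mathcal E$ with $D_e\notin V$.*

The proof uses (S2) only through $\det(-J)>0$. The theorem therefore also applies when the rule is run through momentum or Adam, without counting the optimizer's state in $k$ (Appendix A).

### 4.2 Synthetic Example

Consider the balanced rule $U_e^o=(o-P_e)\Delta_e^{\rm bal}$. It has no bias, since $\theta^*$ is a rest point in every problem.

Take $d=3$ and $\theta^*=0$. Give the first prompt the standard basis as features and the reference policy $(\frac12,\frac1{10},\frac25)$. Then

$$\Delta=(1,-1,0),\qquad\Delta^{\rm bal}=\tfrac1{50}(15,-7,-8).$$

Their unit vectors $u,v$ satisfy $\langle u,v\rangle=11/13$. Obtain a second prompt by applying the reflection that exchanges $u$ and $v$. With unit weights, the Jacobians on $\operatorname{span}(u,v)$ are:

| Rule | Jacobian | Eigenvalues |
|---|---|---|
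| DPO | $-\frac\beta2(uu^\top+vv^\top)$ | $-12\beta/13,\ -\beta/13$ |
| Balanced | $-\frac{13\beta}{100}(uv^\top+vu^\top)$ | $-6\beta/25,\ +\beta/50$ |

A third prompt with $p_1=p_2$ and $\Delta\perp u,v$ makes the problem identifiable without changing these eigenvalues. Each prompt has orthonormal logit gradients, yet sharing parameters between prompts makes the optimum unstable.

### 4.3 Detailed Analysis

#### 4.3.1 Gradient Balance

Call a rule a **reweighting rule** if $z_e=a_1g_1-a_2g_2$, where the coefficients may depend on $(\theta,m,e)$ in any way. This includes every loss in $p_1,p_2$, with or without detached terms. Call it **rebalancing** if there is a positive probability vector $p\in\mathbb R^3$ such that $a_1\ne a_2$ whenever $\pi_\theta(\cdot\mid x)=p$.

**Corollary 1.** *Let $d\ge3$.*

1. *On $\mathcal E_\perp$, every update of a convergent reweighting rule is a multiple of $\Delta_e$, at every $\theta$.*
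2. *On $\mathcal E_\perp$, every sound rebalancing rule has $k\ge(d-3)/8$.*
3. *On $\mathcal E_{\rm all}$, the least memory of a sound rule whose label direction is always a positive multiple of $\Delta_e^{\rm bal}$ is exactly $d$.*

Part 1 forces the ratio $p_l/p_w$, so it excludes Balanced-DPO and AdaDPO. For such methods, $\theta^*$ may already fail to be a rest point. The corollary shows that correcting this bias cannot restore convergence while the rebalancing remains.

#### 4.3.2 Random Data

Ma et al. motivate orthogonality by treating logit gradients as random vectors. Instability also occurs in that model.

Take $U_e^o=(o-P_e)(a_1g_1-a_2g_2)$, with coefficients depending only on $\pi_\theta(\cdot\mid x)$. Draw all features independently from $N(0,I_d/d)$. Choose the references so that $\pi_{\theta^*}(\cdot\mid x)=p$ at every prompt, where $p$ has at least three entries and $a_1(p)\ne a_2(p)$. With $\mathbf e_i$ denoting standard basis vectors, let $\tau$ be the cosine of the angle between $\mathbf e_1-\mathbf e_2$ and $a_1(\mathbf e_1-p)-a_2(\mathbf e_2-p)$. Then $|\tau|<1$.

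**Proposition 2.** *With $d$ such prompts and one comparison each, with probability at least $(1-|\tau|^d)/2$ the optimum is unstable for every choice of positive sampling weights.*

A known result describes larger datasets. Let $X,Y$ be real standard Gaussian $d\times\gamma d$ matrices with entrywise correlation $\tau\in[0,1)$, where $\gamma\ge1$ is fixed and $d\to\infty$ through even values. Then $XY^\top/d$ has $\Theta(\sqrt d)$ real eigenvalues in expectation. Their limiting density is positive between $\tau(1+\gamma)\pm(1+\tau^2)\sqrt\gamma$ (Byun & Noda, 2025, Theorems 1.1 and 1.2).

With $\gamma d$ prompts and equal values of $\rho_eP_e(1-P_e)$, our $-J$ is a positive multiple of this matrix. The left endpoint is $(\sqrt\gamma-\tau)(\tau\sqrt\gamma-1)$. Hence $J$ has $\Theta(\sqrt d)$ positive eigenvalues in expectation whenever $1\le\gamma<\tau^{-2}$.

#### 4.3.3 OOD Responses

When $g_1,g_2$ are independent, some direction raises $p_1$ and lowers $p_2$. A rule that sees both gradients could choose it, for example by projection. With little memory, a sound rule cannot always do so.

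**Corollary 2.** *Consider a sound rule on $\mathcal E_{\rm all}$ with $d\ge15k+3$. There are a rest point and a comparison with independent $g_1,g_2$ at which $\langle g_1,z_e\rangle$ and $\langle g_2,z_e\rangle$ are both negative or both zero.*

In the first case, a win for $y_1$, relative to a loss, moves probability from both compared responses to an uncompared one. In the second, the label has no first-order effect on either response.

## 5 Method

We now show that the memory bounds have the right order. Throughout this section, $\mathcal E=\mathcal E_{\rm all}$.

### 5.1 Naive DPO with Memory

Fix a subspace $W$ of dimension $k$ and bounded $C^1$ functions $v_e(\theta)\in W$, the desired departures from DPO. Store the accumulated departure in $m\in W$, and use the updates

$$\begin{aligned}\theta:&\quad\big(o-P_e(\theta-m)\big)\big(\Delta_e+v_e(\theta)\big)-m,\\ m:&\quad\big(o-P_e(\theta-m)\big)\,v_e(\theta)-m.\end{aligned}$$

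**Theorem 3.** *This rule is sound and has $z_e=\Delta_e+v_e$. In every problem, it converges to $(\theta^*,0)$ from every initial state.*

Taking $W=\mathbb R^d$ and $v_e=\Delta_e^{\rm bal}-\Delta_e$ balances the label direction exactly.

### 5.2 Balanced DPO with a Critic

The naive rule gradually undoes its departures through the term $-m$. Under a spanning condition, the entire policy step can be balanced instead. Let a critic $m\in\mathbb R^d$ run DPO, and update the policy by

$$(o-Q_e)\,\Delta_e^{\rm bal}(\theta),\qquad Q_e=\sigma\big(\beta\langle m,\Delta_e\rangle+\langle\Delta_e^{\rm bal}(\theta),\theta-m\rangle\big).$$

Every policy step is a positive multiple of $\nabla p_w-\nabla p_l$. The critic sets only its length.

**Proposition 3.** *If the vectors $\Delta_e^{\rm bal}(\theta)$ with $\rho_e>0$ span $\mathbb R^d$ at every $\theta$, this rule converges to $(\theta^*,\theta^*)$ from every initial state.*

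## 6 Discussion and Limitation

Our results concern expected dynamics and convergence to an exact target. We ran no experiments, and the results do not contradict gains from short runs with early stopping.

A method can also obtain balance by changing its target. Theorem 1 then applies to its new preference model, provided Assumption 2 holds. For example, the gradient of $P_e=\sigma(\beta(p_1-p_2))$ is balanced, but fitting this model does not recover the KL-regularized optimum.

Ordinary minibatch averaging leaves (1) unchanged. Rules that couple examples nonlinearly within a batch, or that know the comparison distribution, are outside our model. We have not optimized the constants in Theorem 2.

## 7 Conclusion

Convergence under every identifying comparison distribution forces the DPO direction, and with it DPO's gradient imbalance. Auxiliary memory relaxes this constraint only in proportion to its dimension. Rebalancing therefore requires a state comparable in size to the reward model that DPO removed.

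## Impact Statement

This work is theoretical. It identifies limits on methods used to align language models.

## References

- Aczél, J. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.
- Baird, L. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- Brockett, R. W. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, 1983.
- Byun, S.-S. and Noda, K. Real eigenvalues of asymmetric Wishart matrices. arXiv:2503.14942, 2025.
- Chen, S., Ciobanu, M., Mao, Q., and Das, R. AdaDPO: Self-adaptive direct preference optimization with balanced gradient updates. arXiv:2605.28440, 2026.
- Dutulescu, A., et al. GAW-PO: Preference optimization with gradient-aligned token weights. arXiv:2610.01511, 2026.
- Feng, D., et al. Towards analyzing and understanding the limitations of DPO. arXiv:2404.04626, 2024.
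- Huang, A., et al. Correcting the mythos of KL-regularization. arXiv:2407.13399, 2024.
- Krasnosel'skii, M. A. and Zabreiko, P. P. *Geometrical Methods of Nonlinear Analysis.* Springer, 1984.
- Ma, Q., Shi, J., Jin, C., Hwang, J.-N., Belongie, S., and Li, L. Gradient imbalance in direct preference optimization. arXiv:2502.20847, 2025.
- Mouiche, I. and Bahi, A. Gradient-gated DPO. arXiv:2605.02626, 2026.
- Ouyang, L., et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.
- Qu, Y., Han, Y., Feng, C., and Liu, H. LSC-DPO: Learning-signal-controlled direct preference optimization. arXiv:2610.07592, 2026.
- Rafailov, R., et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- Razin, N., et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.
- Saari, D. G. and Simon, C. P. Effective price mechanisms. *Econometrica*, 46, 1978.
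- Sethares, W. A. Adaptive algorithms with nonlinear data and error functions. *IEEE Transactions on Signal Processing*, 40, 1992.
- Shoji, L., Suzuki, K., and Kozachkov, L. Is all learning (natural) gradient descent? Preprint, 2024.
- Song, Y., et al. The importance of online data: Understanding preference fine-tuning via coverage. arXiv:2406.01462, 2024.
- Sutton, R. S., et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
- Xu, S., et al. Is DPO superior to PPO for LLM alignment? arXiv:2404.10719, 2024.

## A Discussion for Momentum and Adam

Let $F_\theta,F_m$ be the components of (1). The expected dynamics with momentum and adaptive preconditioning have the form

$$\dot\theta=\Lambda(s)v,\qquad\dot m=F_m,\qquad\dot v=\lambda(F_\theta-v),\qquad\dot s=\lambda'(G(\theta,m)-s),$$

where $\lambda,\lambda'>0$, the maps $G,\Lambda$ are $C^1$, and $\Lambda$ is positive definite. At rest $v=0$, so $s$ does not enter the other linearized equations. In the Jacobian $\widetilde J$, add $\Lambda/\lambda$ times the $v$-rows to the $\theta$-rows. This gives

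$$\det(-\widetilde J)=(\lambda')^{\dim s}\lambda^d\det\Lambda\,\det(-J).$$

Linear stability of this system therefore implies $\det(-J)>0$, which is all that Lemma 2 and Theorem 2 need from (S2).

## B Omitted Proofs

### Lemma 1 Proof

Multiplying a pair by a nonzero scalar affects neither the hypotheses nor the conclusion. We may thus assume that $\mathcal E$ and $\mathcal E_0$ are closed under this operation.

Let $f_1,\dots,f_n$ be a strict tuple in (a). Change the two coordinate systems so that $\xi_{f_i}=\zeta_{f_i}=\mathbf e_i$. This preserves (a). Completing shorter tuples with the $f_i$ shows that

$$\text{corresponding minors of the }\xi\text{'s and }\zeta\text{'s never have opposite signs.}\tag{3}$$

*Step 1: a common support.* If $\xi_e$ is in the open positive orthant, then $\zeta_e\ge0$ by (3). The vectors $\xi_e$ from $\mathcal E_0$ are dense, and $\zeta_e$ has finitely many possible supports. So there is a subfamily $X\subseteq\mathcal E_0$ whose $\zeta$'s share a support $\Sigma$ and whose $\xi$'s form a dense subset of an open box $O$ in the orthant. By (b), $|\Sigma|\ge n-q\ge3$.

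*Step 2: a power law.* For $e\in X$ and distinct $i,j\in\Sigma$, put

$$t_{ij}(e)=\log(\xi_{e,i}/\xi_{e,j}),\qquad w_{ij}(e)=\log(\zeta_{e,i}/\zeta_{e,j}).$$

By the $2\times2$ minors in (3), $t_{ij}(e)<t_{ij}(e')$ implies $w_{ij}(e)\le w_{ij}(e')$. Hence

$$\psi_{ij}(t)=\inf\{w_{ij}(e):e\in X,\ t_{ij}(e)>t\}$$

is finite and nondecreasing on the open interval of log-ratios attained in $O$. Also, $w_{ij}(e)\to\psi_{ij}(t)$ whenever $t_{ij}(e)\to t$ strictly from above.

For distinct $i,j,l\in\Sigma$, density lets us approach any pair $(s,t)$ of values of $(t_{ij},t_{jl})$ on $O$ from above in both coordinates. Since $w_{il}=w_{ij}+w_{jl}$, we obtain Pexider's equation (Aczél, 1966):

$$\psi_{il}(s+t)=\psi_{ij}(s)+\psi_{jl}(t).$$

On a small rectangle, it gives

$$\psi_{ij}(s+h)-\psi_{ij}(s)=\psi_{jl}(t+h)-\psi_{jl}(t).$$

The increments thus do not depend on the base point. By monotonicity, the three functions are locally affine with the same slope. Triples connect all ordered pairs in $\Sigma$, so after shrinking $O$ and $X$ there is one common slope $\gamma\ge0$.

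For $t<t_{ij}(e)$, we have $\psi_{ij}(t)\le w_{ij}(e)\le\psi_{ij}(t_{ij}(e))$. Continuity gives $w_{ij}(e)=\psi_{ij}(t_{ij}(e))$. Therefore

$$\zeta_{e,i}=c_e\,a_i\,\xi_{e,i}^{\gamma}\qquad(e\in X,\ i\in\Sigma),$$

with $c_e,a_i>0$. Rescale the $\zeta$-coordinates so that $a_i=1$. This preserves (3).

*Step 3: the exponent is one.* If $\gamma=0$, the $\zeta$'s in $X$ have rank one, contrary to (b).

Suppose $\gamma\notin\{0,1\}$, and restrict attention to three coordinates in $\Sigma$. In the projection of $O$, choose three points on a segment $(b_1,b_2+t,b_3-t)$. They have rank two. Their coordinatewise $\gamma$-th powers lie on a strictly convex or concave curve in a plane that misses the origin, so the powers are independent.

A small perturbation of one point gives the original determinant either sign, without changing the sign for the powers. By density, three members of $X$ violate (3). Thus $\gamma=1$.

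*Step 4: all other pairs.* Let bars denote restriction to $\Sigma$. Suppose $\bar\xi_e\ne0$ and $\bar\zeta_e$ is not a nonnegative multiple of it. Since $|\Sigma|\ge3$, we can choose a point $u$ of the projected box outside their span. There is a linear functional $\ell$ with

$$\ell(u)=0,\qquad\ell(\bar\xi_e)>0>\ell(\bar\zeta_e).$$

The projected box contains a basis of $\ker\ell$. Appending $\bar\xi_e$ or $\bar\zeta_e$ to this basis gives determinants of strictly opposite signs. This persists when the basis vectors are replaced by nearby $\bar\xi$'s from $X$. Their $\bar\zeta$'s are positive multiples of them, so (3) is violated.

The lemma follows with $A=I$ and $V'=W'=\operatorname{span}\{\mathbf e_i:i\notin\Sigma\}$ in the present coordinates. ∎

### Theorem 1 Proof

Any comparison $e$ belongs to a problem with any prescribed $\theta^*$. Since $F(\theta^*)=0$ as its weight varies, $P_eU_e^1+(1-P_e)U_e^0=0$ everywhere. Thus $U_e^o=(o-P_e)z_e$, and

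$$F(\theta)=\sum_e\rho_e\big(P_e(\theta^*)-P_e(\theta)\big)z_e(\theta).$$

As $z_e$ is continuous, $F$ is differentiable at $\theta^*$, with

$$J=-\sum_e\rho_ez_eD_e^\top.\tag{4}$$

By Lyapunov's first method, $J$ has no eigenvalue with positive real part. In particular, $\det(-J)\ge0$. Problems with exactly $d$ comparisons now give

$$\det(z_{e_1},\dots,z_{e_d})\det(D_{e_1},\dots,D_{e_d})\ge0$$

for every tuple and every parameter.

Fix a tuple. We claim that the set where its $D$'s are independent and its $z$'s are dependent is nowhere dense. This set is relatively closed in an open set, so otherwise it contains an open ball. Choose $\theta^*$ in that ball where the rank of the $z$'s is largest. Nearby, their span has constant dimension less than $d$ and varies continuously. Some fixed nonzero vector $v$ is therefore outside all these spans. For the problem with this tuple and this $\theta^*$, the field $F$ never equals a nonzero multiple of $v$ near $\theta^*$.

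However, an asymptotically stable zero of a locally Lipschitz field has index $(-1)^d$ (Krasnosel'skii & Zabreiko, 1984, Theorem 52.1). The image of each of its neighborhoods therefore contains a neighborhood of zero. This is the obstruction used by Brockett (1983), and it proves the claim. It also shows that no $z_e$ vanishes on an open set.

The space $C(\mathbb R^d,\mathbb R^d)$ is separable and metrizable under locally uniform convergence. Choose a countable $\mathcal E_0$ whose functions $D_e$ are dense among all the $D_e$. At each $\theta$, their lines have dense union by Assumption 2.

By Baire's theorem, on a dense $G_\delta$ set every tuple from $\mathcal E_0$ with independent $D$'s has independent $z$'s. Lemma 1 with $q=0$ gives (2), and $c_e>0$ on $\mathcal E_0$.

Now let the weights of a problem concentrate on one $e\in\mathcal E_0$. Then $-J\to c_eAD_eD_e^\top$, which has the eigenvalue $c_eD_e^\top AD_e$. This must be nonnegative, so density gives $A+A^\top\succeq0$.

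Conversely, (2) gives $J=-AH$, where $H=\sum_e\rho_ec_eD_eD_e^\top\succ0$. Then $HJ+J^\top H=-H(A+A^\top)H\prec0$, which proves asymptotic stability. ∎

### Proposition 1 Proof

Use the reward $\beta\langle m,\phi_i\rangle$. Up to its learning rate, logistic regression follows

$$\dot m=G(m):=\sum_e\rho_e\big(P_e(\theta^*)-P_e(m)\big)\Delta_e.\tag{5}$$

This is the negative gradient of a function with positive definite Hessian and minimum at $\theta^*$. So $\theta^*$ is its unique zero, is globally attracting, and is locally exponentially stable.

At each prompt, the policy objective is $-\beta\,\mathrm{KL}(\pi_\theta\|\pi_m)$ plus a term independent of $\theta$. Its gradient is $\beta\operatorname{Cov}_{\pi_\theta}(\phi)(m-\theta)$. The weighted sum of these covariances is positive definite by Assumption 1. At $(\theta^*,\theta^*)$, the Jacobian is therefore block triangular with negative definite diagonal blocks. ∎

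### Lemma 2 Proof

Write $J=[J_\theta\mid K]$, where $K=\sum_e\rho_eK_e$, and put $N=\sum_e\rho_eZ_eD_e^\top$. Since $J$ is invertible, the implicit function theorem gives a locally unique $C^1$ branch of rest points as the weights and $\theta^*$ vary. By the continuity in (S1), this branch is $(\theta^*,m(\rho,\theta^*))$ on nearby problems.

Differentiating in $\theta^*$ gives $J_\theta+K\,\partial_{\theta^*}m+N=0$. Column operations now turn $-J$ into $[N\mid-K]$. Hence $\det T(\rho)=\det(-J)>0$.

Differentiating from the right in the weight of any $e\in\mathcal E$ gives $K\,\partial_{\rho_e}m+u_e=0$. Thus every $u_e$ lies in the range of $K$. ∎

### Theorem 2 Proof

Keep $\theta^*$ fixed. We use the following elementary fact. Suppose a square matrix $T_0$ has corank $n$, the columns of $\widehat E$ form a basis of its kernel, and $L$ is a map onto $\mathbb R^n$ whose kernel is the range of $T_0$. Then

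$$\det(T_0+\varepsilon T_1)=\kappa\,\varepsilon^n\det(LT_1\widehat E)+O(\varepsilon^{n+1}),\tag{6}$$

where $\kappa\ne0$ does not depend on $T_1$. To see this, choose bases in which $T_0=\operatorname{diag}(I,0)$.

*Step 1: enlarge the problem.* Suppose some $u_e$ at the rest point is outside the span of the $u$'s on the support of $\rho$. Add $e$ with a sufficiently small weight. By continuity of the rest point, the dimension of that span increases. By Lemma 2, this can happen at most $k$ times.

We obtain a problem $\rho^0$, with rest memory $m_0$, for which the $u$'s on its support span $S=\operatorname{span}\{u_e:e\in\mathcal E\}$. From now on, evaluate all vectors at $(\theta^*,m_0)$. Then $T(\rho)$ is linear in $\rho$ and is defined for signed weights too. By uniqueness in (S1) and Lemma 2,

$$\text{every problem with }\textstyle\sum_e\rho_eu_e=0\text{ has }\det T(\rho)>0.\tag{7}$$

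*Step 2: hold the memory fixed.* Choose $B$ in the support of $\rho^0$ so that $(u_b)_{b\in B}$ is a basis of $S$. Since $\sum_e\rho_e^0u_e=0$, the vector $-\sum_{b\in B}u_b$ is in the cone generated by the $u$'s on this support. By Carathéodory's theorem, at most $k$ generators are needed to express it.

Consequently, there are weights $\alpha\ge0$ with support $\Gamma\supseteq B$ such that

$$|\Gamma|\le2k,\qquad\sum_e\alpha_eu_e=0.$$

For each $e$, write $u_e=\sum_{b\in B}\lambda_{eb}u_b$. With $\delta_e$ denoting unit weight on $e$, define

$$\eta_e=\delta_e-\sum_{b\in B}\lambda_{eb}\delta_b.$$

Adding small positive multiples of finitely many $\eta_e$ to $\alpha$ preserves both nonnegativity and the constraint in (7).

*Step 3: remove extra degeneracy.* Let $r\le2k$ be the dimension of the span of $(D_e)_{e\in\Gamma}$. Choose $f_1,\dots,f_{d-r}$ whose $D$'s form a basis modulo this span, and put

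$$\rho(t)=\alpha+\sum_it_i\eta_{f_i}.$$

The polynomial $\det T(\rho(t))$ has degree at most $d+k$, and is nonzero by (7). It vanishes when any $t_i=0$, since the remaining $D$'s then lie in a hyperplane. Hence

$$\det T(\rho(t))=t_1\cdots t_{d-r}\,Q(t),\qquad Q\ne0,\quad\deg Q\le r+k\le3k.$$

Let $I$ index the variables in one nonzero monomial of $Q$, so $|I|\le3k$. The polynomial $Q$ remains nonzero when all other variables are set to zero. Choose a small $t^\circ$, positive on $I$ and zero elsewhere, with $Q(t^\circ)\ne0$.

Set $\alpha'=\rho(t^\circ)$ and $T_0=T(\alpha')$. Let $V_0$ be the span of the $D$'s on the support of $\alpha'$. Then $\dim V_0=r+|I|\le5k$. Put $n=d-\dim V_0$.

The kernel of $T_0$ contains $V_0^\perp\times\{0\}$, so its corank is at least $n$. Setting the remaining $n$ variables $t_i$ equal to $\varepsilon$ gives a determinant that vanishes to order exactly $n$. By (6), the corank is exactly $n$. The range of $T_0$ therefore has dimension $\dim V_0+k\le6k$.

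*Step 4: apply Lemma 1.* Let the columns of $E$ be a basis of $V_0^\perp$, and let $\widehat E$ be $E$ with $k$ zero rows appended. Choose $L$ in (6) with $\kappa>0$, changing the sign of one row if needed. Define

$$\xi_e=E^\top D_e,\qquad\zeta_e=LZ_e.$$

By Assumption 2, the lines $\mathbb R\xi_e$ cover $\mathbb R^n$.

Take $e_1,\dots,e_n$ with independent $\xi$'s, and put $T_1=T(\sum_i\eta_{e_i})$. For small $\varepsilon>0$, statement (7) gives $\det(T_0+\varepsilon T_1)>0$. Since $D_b\in V_0$ for $b\in B$,

$$LT_1\widehat E=\sum_i\zeta_{e_i}\xi_{e_i}^\top.$$

Equation (6) gives the inequality in hypothesis (a). It is strict for $(f_i)_{i\notin I}$ by Step 3.

Next, $T_1$ differs from $[\sum_iZ_{e_i}D_{e_i}^\top\mid0]$ by a matrix of rank at most $|B|+k\le2k$. The matrix $\varepsilon LT_1=L(T_0+\varepsilon T_1)$ has rank $n$. So the $\zeta_{e_i}$ have rank at least $n-2k$. This is hypothesis (b), with $\mathcal E_0=\mathcal E$ and $q=2k$. Also, $n-q\ge d-7k\ge3$.

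Let $A_0,V',W'$ be given by Lemma 1, and let $L^\dagger$ be a right inverse of $L$. Put $V=\{v:E^\top v\in V'\}$, so $\dim V\le7k$. For $D_e\notin V$,

$$Z_e\in c_eL^\dagger A_0E^\top D_e+L^{-1}(W').$$

The last subspace has dimension at most $6k+2k$. Projecting onto the first $d$ coordinates proves the theorem. ∎

### Corollary 1 Proof

*Part 1.* Given $e$, obtain $e'$ by replacing $\phi_3$ with $-\phi_3$. With $\psi=(\phi_1+\phi_2)/2$, the spans of $g_1,g_2$ for these comparisons are

$$\operatorname{span}(\Delta_e,\psi-\phi_3)\quad\text{and}\quad\operatorname{span}(\Delta_e,\psi+\phi_3).$$

They intersect in $\mathbb R\Delta_e$. By Theorem 1, on a dense set of parameters both label directions are nonzero multiples of $A\Delta_e$. Hence $z_e\in\mathbb R\Delta_e$ there, and everywhere by continuity. Finally, $U_e^o=(o-P_e)z_e$.

*Part 2.* Suppose $d\ge8k+4$, and take a rest point and $A,V,W$ from Theorem 2. Choose orthonormal $\phi_1,\phi_2$ with $\Delta=\phi_1-\phi_2\notin V$. Choose a unit vector $\phi_3$ orthogonal to $\phi_1,\phi_2,A\Delta$ and $W$. Choose the reference so that $\pi_{\theta^*}(\cdot\mid x)=p$. Theorem 2 gives

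$$0=\langle z_e,\phi_3\rangle=-(a_1-a_2)p_3,$$

a contradiction.

*Part 3.* Take features $(v,2v,-4v)$, and choose the reference so that the optimal probabilities are $(\frac12,\frac14,\frac14)$. At $\theta^*$, we have $\Delta_e=-v$ and $\Delta_e^{\rm bal}=0$. Use $d$ such comparisons with independent $v$'s. The upper-left $d\times d$ block of $T(\rho)$ is zero, so its first $d$ rows have rank at most $k$. Lemma 2 forces $k\ge d$. Theorem 3 attains $k=d$. ∎

### Proposition 2 Proof

After positive rescaling, the matrices $X=(\Delta_e)$ and $Y=(z_e)$ are standard Gaussian with entrywise correlation $\tau$. The function $f=\operatorname{sign}\det$ is odd in each column. Its orthonormal Hermite expansion therefore contains only terms of degree at least $d$. By Mehler's formula,

$$\mathbb E[f(X)f(Y)]=\sum_\nu\tau^{|\nu|}\widehat f(\nu)^2\le|\tau|^d.$$

Thus $\det X\det Y<0$ with probability at least $(1-|\tau|^d)/2$. On this event, (4) gives $\det(-J)<0$ for all positive weights, so $J$ has a positive eigenvalue. ∎

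### Corollary 2 Proof

Take a rest point and $A,V,W$ from Theorem 2. Since $\dim W^\perp\ge7k+3$, there is $\Delta\in W^\perp\setminus V$. Let $v$ be the orthogonal projection of $A\Delta$ onto $W^\perp$.

Choose independent $g_1,g_2\in W^\perp$ with $g_1-g_2=\Delta$. If $v\ne0$, choose them so that both have negative inner product with $v$. These gradients are realized by the features $(g_1,g_2,-g_1-g_2)$ and a reference that makes $\pi_{\theta^*}$ uniform. Theorem 2 gives $\langle g_i,z_e\rangle=c\langle g_i,v\rangle$ for both $i$, with a common $c\ge0$. ∎

### Theorem 3 Proof

The formula for $z_e$ is immediate. The difference $\vartheta=\theta-m$ follows (5), so it converges to $\theta^*$. Boundedness of the $v_e$ gives

$$\dot m=-\Big(\sum_e\rho_e\Big)m+O(\|\vartheta-\theta^*\|).$$

Hence $m\to0$, and $(\theta^*,0)$ is the only rest point. In the coordinates $(\vartheta,m)$, its Jacobian is block triangular with negative definite diagonal blocks. ∎

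### Proposition 3 Proof

Put $w=\theta-\theta^*$, $\mu=m-\theta^*$, $h_e=\beta\langle\theta^*,\Delta_e\rangle$ and $t_e=\langle\Delta_e^{\rm bal}(\theta),w\rangle$. The critic follows (5), so $\|\mu\|$ tends to zero and is integrable in time. The balanced directions are bounded, and $Q_e=\sigma(h_e+t_e+O(\|\mu\|))$. Therefore, for a constant $C$,

$$\frac12\frac{d}{dt}\|w\|^2\le-\Psi(w)+C\|w\|\|\mu\|,\qquad\Psi(w)=\sum_e\rho_et_e\big(\sigma(h_e+t_e)-\sigma(h_e)\big).$$

The function $\Psi$ is continuous, and the spanning condition makes it positive for $w\ne0$. The rate of increase of $\|w\|$ is at most the integrable function $C\|\mu\|$, so $\|w\|$ has a finite limit. If that limit were positive, $\Psi$ would eventually be bounded below by a positive constant, contradicting the displayed inequality. Hence $w\to0$. ∎
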